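# The Price of Data Minimization in Contracts for Private Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A broker who buys private data would like to keep both the sellers' privacy cost and the buyer's payment low. Khalili, Zhang, and Liu give a truthful contract that minimizes the first, and a fixed contract that caps the second. We determine how closely a single truthful mechanism can approach both goals when it may use any differentially private algorithm. We assume that privacy loss $\epsilon$ costs a seller $v\epsilon^r$, where $r\ge1$ and the valuation $v$ is private and bounded. Suppose the total privacy cost must be within a factor $\alpha$ of the optimum for mean squared error $K$. For the worst real-valued query on $n$ sellers, the optimal worst-case payment is then $\Theta(1+n/\alpha)$ times that of the best fixed contract. This remains true if the error may grow by any fixed factor below 4. If it may grow by any fixed factor above 4, both goals can be met within constants for every bounded query. For the sum query with $10\le2\sqrt K\le n/4$ and no extra error, the optimal ratio is $\Theta(1+K^{(2-r)/4}/\alpha)$ for all $\alpha$ above a constant, so the conflict disappears at quadratic costs. The positive result rests on a new algorithm that merges two privacy profiles, with error $(4+\eta)K$ and an order-optimal factor $\Theta(\eta^{-1/4})$ in privacy loss.

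**INDEX TERMS** Contract Design, Differential Privacy, Frugality, Lower Bounds

## I. INTRODUCTION

A market for private data has two costs. The sellers bear the cost of their lost privacy, and the buyer bears the payments. When privacy valuations are public, the two can be made equal. When they are private, the buyer must also pay for truthful reports, and a contract that is good for the sellers may be expensive for the buyer.

Khalili, Zhang, and Liu [1] study such a market, in which the buyer wants a query answered with mean squared error at most $K$. Their broker runs a biased Laplace algorithm under one of two data minimization principles. The first leads to a fixed contract $M_1$, which pays every seller as if his valuation were the highest possible. The second leads to a mechanism $M_2$, which elicits the valuations and minimizes the total privacy cost. They find the smallest truthful payments for each rule, and compare the two numerically under quadratic costs.

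We ask how far this pair of contracts can be improved. Informally, an $(\alpha,\beta,\gamma)$-mechanism is a truthful mechanism with three guarantees. Its privacy cost is at most $\alpha$ times the minimum, its payment is at most $\beta$ times that of the best fixed contract, and its error is at most $\gamma K$. Both benchmarks are computed at error $K$, either over the algorithms of [1] or over all algorithms. The mechanism itself may use any algorithm.

For costs $v\epsilon^r$ with $r\ge1$ and $v\in(0,1]$, our contributions are as follows.

- **Sum query.** Let $m=2\sqrt K$ with $10\le m\le n/4$, and let $\gamma=1+\eta\le4$. The optimal $\beta$ is $\Theta(1+L^{1-r/2}/\alpha)$, where $L=m/(1+\eta m)$. For the benchmarks over all algorithms, the upper bound requires $\alpha\ge8^r$. With linear costs, $M_2$ can therefore pay $\Omega(\sqrt n)$ times as much as $M_1$, and no other algorithm avoids this at the same error and privacy cost.
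- **General queries, $\gamma<4$.** Every bounded query admits $\beta=1+n/\alpha$ with $\gamma=1$. For each fixed $\gamma<4$, a query with two terms forces $\beta=\Omega(1+n/\alpha)$.
- **General queries, $\gamma\ge4$.** For the benchmarks of [1], $\alpha=\beta=1$ is achievable at $\gamma=4$. For the benchmarks over all algorithms, $\alpha,\beta=O(\eta^{-r/4})$ is achievable at $\gamma=4+\eta$, where $0<\eta\le1$.

These results concern existence and make no claim about running time.

Section II discusses earlier work and Section III gives preliminaries. Section IV constructs the algorithms, and Section V formulates the contract problem. Sections VI and VII treat the sum query, and Section VIII treats non-linear queries. Section IX concludes. The remaining proofs are in Section X.

## II. RELATED WORK

Ghosh and Roth [2] introduced auctions for differential privacy and compared payments with an envy-free benchmark. Dandekar *et al.* [3] used biased Laplace estimators in budgeted auctions. Cummings *et al.* [4] minimize the sellers' total cost under a variance constraint, and Fallah *et al.* [5] design Bayesian mechanisms for mean estimation. To our knowledge, the tradeoff among privacy cost, payment, and accuracy studied here has not been determined before.

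Overpayment by truthful mechanisms is the subject of the frugality literature [6], [7], [8]. Our lower bounds raise one bid at a time, a technique from the path auction bounds of Archer and Tardos [6] and Elkind *et al.* [7]. Their benchmarks depend on the bids. In our setting a fixed contract always has $\beta=1$, so any overpayment is caused by the requirement on privacy cost. Tradeoffs between welfare and revenue in forward auctions are studied in [9].

On the algorithmic side, Chaudhuri and Courtade [10] show that weighted Laplace estimators of the mean are order optimal under a tail probability criterion. Cyffers and Ziani [11] bound the gain from personalizing privacy levels, and Cummings and Durfee [12] fit general queries to individual sensitivities. Asi and Duchi [13] attain instance-specific two-point lower bounds up to constant or logarithmic factors. Our Theorem 1 concerns only worst-case error, but its error factor tends to one, at the optimal rate. Its proof combines envelopes in the style of McShane [14], the smooth noise scale of Nissim *et al.* [15], and Student's $t$ noise, which Bun and Steinke [16] used for this purpose.

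## III. PRELIMINARIES

### A. DIFFERENTIAL PRIVACY AND ACCURACY

A database is $D=(d_1,\dots,d_n)\in X^n$, and a query is a bounded function $Q:X^n\to\mathbb R$. A *profile* is a vector $\epsilon\in[0,\infty)^n$. Vector inequalities and the minimum $\epsilon\wedge\epsilon'$ are coordinatewise, and $\epsilon(S)=\sum_{i\in S}\epsilon_i$.

**Definition 1:** An algorithm $A$ is *$\epsilon$-private* if changing $d_i$ changes the probability of any event by a factor of at most $e^{\epsilon_i}$. It is *$K$-accurate* if $E(A(D)-Q(D))^2\le K$ for all $D$.

Let $d_\epsilon(D,D')=\sum_{i:d_i\ne d_i'}\epsilon_i$. We use the following form of the standard two-point bound.

**Lemma 1:** If some $\epsilon$-private algorithm is $K$-accurate, then for all $D,D'$,
$$|Q(D)-Q(D')|\le2\sqrt K\cosh\big(d_\epsilon(D,D')/2\big).$$

*Proof.* Let $d=d_\epsilon(D,D')$, and let $p,p'$ be the output densities with respect to the sum of the two output laws. Since $e^{-d}\le p/p'\le e^d$, we have $pp'/(p+p')^2\ge1/(4\cosh^2(d/2))$. Minimizing the quadratic in $z$ pointwise gives
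$$2K\ge\int \big[p\,(z-Q(D))^2+p'\,(z-Q(D'))^2\big]\ge(Q(D)-Q(D'))^2\int\frac{pp'}{p+p'}\ge\frac{(Q(D)-Q(D'))^2}{2\cosh^2(d/2)}.\qquad\blacksquare$$

### B. THE BIASED ALGORITHM AND TWO MENUS

Let $Q=\sum_{l=1}^qf_l$, where each $f_l:X^n\to[0,1]$ is non-constant and has sensitivity $\Delta_l^i$ to seller $i$. For $a\in[0,1]^q$ and $b>0$, the algorithm of [1] is
$$A_{a,b}(D)=\sum_l\Big(a_lf_l(D)+\frac{1-a_l}2\Big)+\mathrm{Lap}(b).$$
Put $u(a)=\sum_l(1-a_l)$. By [1, Theorem 10], this algorithm is $(u(a)^2+8b^2)/4$-accurate and $\epsilon(a,b)$-private, where $\epsilon_i(a,b)=\sum_la_l\Delta_l^i/b$. The *sum query* has $X=[0,1]$ and $f_i=d_i$, so that $\epsilon(a,b)=a/b$.

**Definition 2 (Menus):** Fix $K>0$. The menu $\mathcal E_{all}$ consists of the profiles $\epsilon$ for which some $K$-accurate algorithm is $\epsilon$-private. For $K<q^2/4$, the menu $\mathcal E_{bias}$ consists of the profiles $\epsilon\ge\epsilon(a,b)$ with $u(a)^2+8b^2\le4K$.

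We have $\mathcal E_{bias}\subseteq\mathcal E_{all}$. Both menus are non-empty and closed (see Appendix).

## IV. MERGING TWO PRIVACY PROFILES

We first show that Lemma 1 has a nearly exact converse in accuracy.

**Theorem 1:** Let $\sigma>0$, and suppose $|Q(D)-Q(D')|\le2\sigma\cosh(d_\epsilon(D,D')/2)$ for all $D,D'$. Then for every $\lambda\ge1$, there is a $46\lambda\epsilon$-private algorithm that is $\sigma^2(1+\frac1{8\lambda^4})$-accurate.

*Proof.* Scale so that $\sigma=1$. Put $\rho=\lambda d_\epsilon$ and $\delta=\lambda^{-2}$. For databases $D,Y$, define
$$U_Y(D)=Q(Y)-1-\delta(e^{\rho(D,Y)}-1),\qquad V_Y(D)=Q(Y)+1+\delta(e^{\rho(D,Y)}-1).$$
Let $U=\sup_YU_Y$ and $V=\inf_YV_Y$.

For $x\ge0$ we have $\cosh x-1\le\delta(\cosh\lambda x-1)\le\frac\delta2(e^{\lambda x}-1)$. The triangle inequality and convexity of $\cosh$ therefore give
$$Q(Y)-Q(Y')\le\cosh d_\epsilon(D,Y)+\cosh d_\epsilon(D,Y')\le2+\tfrac\delta2\big(e^{\rho(D,Y)}+e^{\rho(D,Y')}-2\big).$$
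It follows that
$$V_{Y'}(D)-U_Y(D)\ge\tfrac\delta2\big(e^{\rho(D,Y)}+e^{\rho(D,Y')}-2\big)\ge0.\tag{1}$$
Together with the choice $Y=D$, this shows $Q-1\le U\le V\le Q+1$.

Set $\mu=(U+V)/2$ and $s=(V-U+\delta)/4$. On input $D$, the algorithm samples from the density
$$p(z)=\frac{2s^3}{\pi\,(s^2+(z-\mu)^2)^2},$$
which has mean $\mu$ and variance $s^2$.

*Accuracy.* Let $w=(V-U)/2\in[0,1]$. Then $|\mu-Q|\le1-w$ and $s^2\le w^2/2+\delta^2/8$. The error is at most $(1-w)^2+w^2/2+\delta^2/8\le1+\delta^2/8$.

*Privacy.* Let $t=\rho(D,D')$, and let $U',V',\mu',s',p'$ denote the values at $D'$. Moving from $D$ to $D'$ lowers $U_Y$ by at most $\delta e^{\rho(D,Y)}(e^t-1)$, and raises $V_{Y'}$ by at most $\delta e^{\rho(D,Y')}(e^t-1)$. By (1), these two amounts add up to at most $2(V_{Y'}(D)-U_Y(D)+\delta)(e^t-1)$. Letting $Y,Y'$ approach the supremum and infimum at $D$, we get
$$(U-U')_++(V'-V)_+\le8s(e^t-1).\tag{2}$$
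Hence $s'\le s(2e^t-1)\le e^{2t}s$, and by symmetry $s\le e^{2t}s'$. Adding (2) to its symmetric version gives
$$|\mu-\mu'|\le4(s+s')(e^t-1)\le8se^{2t}(e^t-1).$$
Let $N=\sqrt{s^2+(z-\mu)^2}\ge s$, and define $N'$ likewise. Then
$$N'\le e^{2t}N+|\mu-\mu'|\le e^{2t}\big(1+8(e^t-1)\big)N\le e^{10t}N.$$
Thus $p(z)/p'(z)=(s/s')^3(N'/N)^4\le e^{46t}$. ∎

The next theorem gives each seller the better of two privacy guarantees, at about twice the root mean squared error.

**Theorem 2:** Let $0<\eta\le1$.

(a) If $\epsilon,\epsilon'\in\mathcal E_{bias}$, then some $A_{a,b}$ is $(\epsilon\wedge\epsilon')$-private and $4K$-accurate.

(b) If $\epsilon,\epsilon'\in\mathcal E_{all}$, then some algorithm is $46\eta^{-1/4}(\epsilon\wedge\epsilon')$-private and $(4+\eta)K$-accurate.

(c) For every such $\eta$, part (b) fails for some query on four bits if $46$ is replaced by $1/5$.

*Proof.* (a) Given parameters $(a,b)$ and $(a',b')$, use $(a\wedge a',\max\{b,b'\})$. Its profile is below both given profiles. Since $u(a\wedge a')\le u(a)+u(a')$, accuracy follows from the triangle inequality for the norm $\sqrt{u^2+8b^2}$.

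(b) Given $D,D'$, let $Z$ agree with $D'$ where $\epsilon_i\le\epsilon_i'$, and with $D$ elsewhere. Both $d_\epsilon(D,Z)$ and $d_{\epsilon'}(Z,D')$ are at most $d_{\epsilon\wedge\epsilon'}(D,D')$. Two applications of Lemma 1 give the hypothesis of Theorem 1 for $\epsilon\wedge\epsilon'$, with $\sigma=2\sqrt K$. Take $\lambda=\eta^{-1/4}$.

(c) See Appendix. ∎

## V. PROBLEM FORMULATION

### A. MECHANISMS AND BENCHMARKS

Seller $i$ has a private valuation $v_i\in(0,1]$ and cost $v_i\epsilon_i^r$, where $r\ge1$ is known. We exclude zero valuations so that the minima below are attained. As in [1], privacy protects the data and not the valuations.

A mechanism maps reports $v$ to a profile $\epsilon$, an $\epsilon$-private algorithm, and payments. It may make this choice at random, independently of the data. Let $x_i(v)=E\,\epsilon_i^r$, and let $p_i(v)$ be the expected payment. We call the mechanism *truthful* if it is incentive compatible and individually rational:
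$$p_i(v)-v_ix_i(v)\ge\max\{0,\ p_i(s,v_{-i})-v_ix_i(s,v_{-i})\}\qquad\text{for all }i,v,s.$$
These conditions imply
$$p_i(v)\ge v_ix_i(v),\qquad p_i(v)\ge(s-v_i)\,x_i(s,v_{-i}).\tag{3}$$
By Myerson's characterization [17], truthful payments exist exactly when each $x_i$ is non-increasing in $v_i$. The smallest such payments are
$$p_i(v)=v_ix_i(v)+\int_{v_i}^1x_i(s,v_{-i})\,ds.\tag{4}$$

For a menu $\mathcal E\in\{\mathcal E_{bias},\mathcal E_{all}\}$, define
$$C(v)=\min_{\epsilon\in\mathcal E}\sum_iv_i\epsilon_i^r,\qquad P=C(1,\dots,1).$$
Thus $C(v)$ is the least privacy cost, and $P$ is the payment of the cheapest fixed contract. By (3), $P$ is also the least worst-case payment of any truthful mechanism restricted to $\mathcal E$. For the sum query and $\mathcal E_{bias}$, these are the privacy cost of $M_2$ and the payment of $M_1$ in [1].

**Definition 3:** For $\alpha,\gamma\ge1$, an *$(\alpha,\beta,\gamma)$-mechanism for $\mathcal E$* is a truthful mechanism that always selects a $\gamma K$-accurate algorithm and satisfies
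$$\sum_iv_ix_i(v)\le\alpha C(v),\qquad\sum_ip_i(v)\le\beta P\qquad\text{for all }v.$$

The menu determines only the benchmarks. A lower bound for $\mathcal E_{bias}$ therefore also holds for $\mathcal E_{all}$.

### B. A DISCOUNTED MECHANISM

Our mechanisms for $\gamma<4$ modify the Vickrey–Clarke–Groves rule by discounting privacy loss below a threshold. Given a profile $\theta$ and $\alpha\ge1$, put
$$g_i(z)=z^r/\alpha+(1-1/\alpha)(z^r-\theta_i^r)_+.$$
This function is convex and strictly increasing. It satisfies
$$z^r/\alpha\le g_i(z)\le z^r\le\theta_i^r+g_i(z).\tag{5}$$
For a non-empty closed set $\mathcal R$ of profiles, let $G(v)=\min_{\epsilon\in\mathcal R}\sum_iv_ig_i(\epsilon_i)$, and let $h(v)$ be a minimizer.

**Theorem 3:** The rule $h$ with payments (4) is truthful. Its privacy cost is at most $\alpha\min_{\epsilon\in\mathcal R}\sum_iv_i\epsilon_i^r$, and
$$p_i(v)\le\theta_i^r+G(1,v_{-i})-\sum_{j\ne i}v_jg_j(h_j(v)).\tag{6}$$

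*Proof.* The function $G$ is concave in $v_i$, with supergradient $g_i(h_i(v))$. Hence $h_i$ is non-increasing in $v_i$, and
$$\int_{v_i}^1g_i(h_i(s,v_{-i}))\,ds=G(1,v_{-i})-G(v).$$
Substituting the last inequality of (5) into (4) gives (6). The first two inequalities of (5) give the cost bound. ∎

## VI. CONTRACT DESIGN FOR THE SUM QUERY

**Theorem 4:** Consider the sum query with $m=2\sqrt K$ and $10\le m\le n/4$. Let $\gamma=1+\eta$ with $0\le\eta\le3$, and put $L=m/(1+\eta m)$. There are constants $c_r,C_r>0$, depending only on $r$, such that the following hold.

(a) For either menu, every $(\alpha,\beta,\gamma)$-mechanism has $\beta\ge c_r(1+L^{1-r/2}/\alpha)$.

(b) There is an $(\alpha,\beta,\gamma)$-mechanism with $\beta\le C_r(1+L^{1-r/2}/\alpha)$. This holds for $\mathcal E_{bias}$ whenever $\alpha\ge1$, and for $\mathcal E_{all}$ whenever $\alpha\ge8^r$.

*Proof.* See Appendix. ∎

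The lower bound comes from bias. If slightly fewer than $m$ sellers are expensive, a cost-minimizing broker nearly ignores them. This spends almost all of the error allowance on bias, so little noise can be added and the other sellers lose much privacy. Each of those sellers could raise his bid considerably before the broker would change course, and truthfulness obliges the buyer to pay each of them for that option.

For $r\ge2$, both goals can be met within constants. For $r=1$ and $\gamma=1$, the best possible value of $\max\{\alpha,\beta\}$ is $\Theta(K^{1/8})$. For $r=1$ and $\eta\ge1/m$, it is $\Theta(\eta^{-1/4})$.

## VII. NUMERICAL EXAMPLE

Consider the sum query with $r=1$, the menu $\mathcal E_{bias}$, and an integer $m=2\sqrt K$. Take any $N>m$ sellers, and let $s$ be the sum of their weights $a_i$. By the Cauchy–Schwarz inequality,
$$N\le u(a)+s\le m\sqrt{1+s^2/(8b^2)}.$$
Their total privacy loss $s/b$ is thus at least $\sqrt{8(N^2-m^2)}/m$. For $N=n$ this value is attained [1, Theorem 4], and it equals $P$.

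Let $m$ sellers have valuation $1$, and let the others have valuation $\delta\to0$. Giving weight $\delta$ to the former and weight $1$ to the latter shows that $C(v)=O(\sqrt\delta)$. Mechanism $M_2$ is the case $\alpha=1$ of Theorem 3, so it pays each inexpensive seller at least
$$C(1,v_{-i})-C(v)\ge\sqrt{8(2m+1)}/m-o(1).$$
In the limit, its total payment exceeds that of $M_1$ by a factor of at least
$$\sqrt{(2m+1)(n-m)/(n+m)}.$$

Take $n=10{,}000$ and $m=1{,}000$, which is a root mean squared error of 5% of the range. Then $M_1$ pays about $28.1$, while $M_2$ pays more than $1{,}138$ for small $\delta$. Eliciting the valuations costs the buyer forty times as much as assuming that all of them are maximal. The payment experiments in [1] use $r=2$, the exponent at which the conflict in Theorem 4 disappears.

## VIII. NON-LINEAR QUERIES

For the sum, any fixed relaxation of accuracy reduces the conflict to a constant. For general queries, the conflict is larger, occurs for every $r$, and lasts until the error is quadrupled.

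**Theorem 5:** Let $\alpha\ge1$ and consider either menu.

(a) Every query has an $(\alpha,1+n/\alpha,1)$-mechanism.

(b) Let $1\le\gamma<4$ and $n=2k\ge4$. Split the sellers into sets $I,J$ of size $k$, and on $[0,1]^n$ take
$$Q(D)=\max_{i\in I}d_i+\frac1k\sum_{j\in J}d_j,\qquad K=\frac{4+\gamma}{8\gamma}.$$
Then every $(\alpha,\beta,\gamma)$-mechanism has
$$\beta\ge\frac1{64}\Big(\frac{(4-\gamma)^2}{512}\Big)^r\Big(1+\frac n\alpha\Big).$$

*Proof.* (a) Apply Theorem 3 with $\mathcal R=\mathcal E$ and with $\theta$ the profile attaining $P$. Then $G(v)\le P/\alpha$ for all $v$. Summing (6) over $i$ gives a total payment of at most $P+nP/\alpha$.

(b) Put $b^2=(4-\gamma)/(16\gamma)$ and $\tau^2=1-\gamma K=(4-\gamma)/8$. Since $1+8b^2=4K$, the biased algorithm can drop either of the two terms. Hence
$$C(v)\le b^{-r}\sum_{i\in I}v_i,\qquad P\le k^{1-r}b^{-r}.\tag{7}$$

Fix $i\in I$. Starting from the zero database, changing the entries in $J\cup\{i\}$ to one raises $Q$ by $2$. By Lemma 1, every $\gamma K$-accurate algorithm has $\tanh((\epsilon_i+\epsilon(J))/2)\ge\tau$. So either $\epsilon_i\ge\tau$ or $\epsilon(J)\ge\tau$. Using convexity and taking expectations, we get
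$$x_i(v)+k^{r-1}\sum_{j\in J}x_j(v)\ge\tau^r\qquad\text{for all }v.\tag{8}$$
At $v=(1,\dots,1)$, (3), (7), and (8) give $\beta\ge(\tau b)^r$.

Now let $w=(\tau b)^rk^{1-r}/(4\alpha)\le1$. Let $v^0$ equal $w/k$ on $I$ and $1$ on $J$. Obtain $v^i$ from it by raising coordinate $i\in I$ to $w$. The cost guarantee and (7) imply
$$\sum_{j\in J}x_j(v^i)\le2\alpha wb^{-r}=k^{1-r}\tau^r/2.$$
Thus $x_i(v^i)\ge\tau^r/2$ by (8), and $p_i(v^0)\ge w\tau^r/4$ by (3). Summing over $I$ and dividing by $P$ gives $\beta\ge n(\tau b)^{2r}/(32\alpha)$.

Average the two bounds on $\beta$, and use $(4-\gamma)^2/512\le(\tau b)^2\le1$. ∎

Beyond the threshold, any two deterministic truthful mechanisms can be merged.

**Theorem 6:** For $\mathcal E_{bias}$, put $(\Lambda,\gamma)=(1,4)$. For $\mathcal E_{all}$, put $(\Lambda,\gamma)=(46\eta^{-1/4},4+\eta)$, where $0<\eta\le1$. Take two deterministic truthful mechanisms with profiles $h(v),h'(v)\in\mathcal E$ and payments $p,p'$. Then there is a $\gamma K$-accurate truthful mechanism with the following guarantees for every $v$ and $i$:

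- seller $i$ has privacy loss at most $\Lambda\min\{h_i(v),h_i'(v)\}$;
- seller $i$ is paid at most $\Lambda^r\min\{p_i(v),p_i'(v)\}$.

In particular, every query has a $(\Lambda^r,\Lambda^r,\gamma)$-mechanism for $\mathcal E$.

*Proof.* By Theorem 2, the profile $\Lambda(h(v)\wedge h'(v))$ is attained by a $\gamma K$-accurate algorithm. Its $i$th coordinate is non-increasing in $v_i$, so the payments (4) are truthful. Formula (4) is linear and monotone in $x_i$, and it is a lower bound on the payments of each given mechanism. This proves the payment bound. For the last claim, merge the cost-minimizing rule (Theorem 3 with $\alpha=1$) with the cheapest fixed contract. ∎

## IX. CONCLUSION

We determined, up to constants, how much the buyer must overpay in the worst case when a truthful data contract keeps the sellers' privacy cost near its minimum. For the sum query, the answer changes at quadratic costs. For general queries, it changes at four times the mean squared error. The lower bounds cover all differentially private algorithms and randomized mechanisms.

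One boundary case remains open. At exactly $\gamma=4$, Theorem 6 settles the problem for the benchmarks of [1], but not for the benchmarks over all algorithms. Theorem 2(c) shows that merging arbitrary profiles cannot settle it.

## X. APPENDIX

**Proof. [The menus are non-empty and closed]** Adding Laplace noise of variance $K$ to $Q$ shows that both menus are non-empty.

For $\mathcal E_{bias}$, take a convergent sequence of profiles, and pass to a subsequence along which $(a,b)$ converges. If $b\to0$, bounded privacy losses force $a\to0$, contradicting $4K<q^2$. So the limiting parameters are feasible.

For $\mathcal E_{all}$, the $K$-accurate output laws at each database form a weakly compact set. By Tychonoff's theorem, some subnet of the algorithms converges at every database. The privacy inequalities, tested on bounded continuous non-negative functions, pass to the limit. ∎

**Proof. [Theorem 2(c)]** Let $t=5\eta^{1/4}$, $c=\cosh(t/2)$, and $K=1+\eta/5$. On $\{0,1\}^4$, define
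$$Q(D)=\begin{cases}2(d_1+d_3-1)&\text{if }d_2=d_4=0,\\2c&\text{if }d_2=d_4=1,\\0&\text{otherwise.}\end{cases}$$
For each fixed $(d_3,d_4)$, there is a procedure with error $1$ that ignores $d_1$ and has privacy loss at most $t$ in $d_2$:

- If $d_4=0$, output $2d_3-1$.
- If $d_4=1$, output $c(1+\xi\tanh(t/2))$, where the sign $\xi$ equals $2d_2-1$ with probability $e^t/(1+e^t)$. The error is $c^2(1-\tanh^2(t/2))=1$.

Run the correct procedure with probability $1-p$. Otherwise, run the procedure for a uniformly random $(d_3,d_4)$. For small $p>0$, this is $K$-accurate and $(0,t,M,M)$-private, with $M=\ln(4/p)\ge t$. By symmetry, $(M,M,0,t)\in\mathcal E_{all}$ as well.

The minimum of these two profiles, multiplied by $\eta^{-1/4}/5$, is $(0,1,0,1)$. Suppose an algorithm with this profile has error at most $(4+\eta)K\le4+2\eta$. Its output $Z$ has the same law at $(0,0,0,0)$ and $(1,0,1,0)$, where $Q$ equals $-2$ and $2$. Averaging the two errors gives $EZ^2\le2\eta$.

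By privacy, its output at $(0,1,0,1)$ has second moment at most $2e^2\eta<16\eta$. Its root mean squared error there is therefore at least
$$2c-4\sqrt\eta\ge2+t^2/4-4\sqrt\eta=2+\tfrac94\sqrt\eta>\sqrt{4+2\eta},$$
a contradiction. ∎

For the rest of the Appendix, assume the hypotheses of Theorem 4, and put $m'=m\sqrt\gamma\in[m,2m]$.

**Proof. [Theorem 4(a)]** By Lemma 1, every $\gamma K$-accurate algorithm satisfies
$$|S|\le m'\cosh(\epsilon(S)/2)\qquad\text{for every set }S\text{ of sellers}.\tag{9}$$
Sets of size $\lceil3m\rceil\le4m$ thus have $\epsilon(S)\ge1$. Averaging over these sets and using convexity gives $\sum_i\epsilon_i^r\ge n(4m)^{-r}$. Comparing with the unbiased algorithm, we obtain for both menus
$$n(4m)^{-r}\le P\le n(\sqrt8/m)^r.\tag{10}$$
The same lower bound and (3), at $v=(1,\dots,1)$, give $\beta\ge12^{-r}$.

Let $y=\lceil m'-m\rceil+1$. Then $y\le2+\eta m/2\le2m/L$, and $L\ge1/4$. If $r\ge2$ or $y>m/4$, then $L^{1-r/2}$ is bounded in terms of $r$, and we are done. Assume from now on that $r<2$ and $y\le m/4$.

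*A constraint on every algorithm.* Fix a set $H$ of $\lfloor m\rfloor-y$ sellers. Let $T$ be any set of $4y$ other sellers, so that
$$m'+2y\le|H\cup T|\le n/2.$$
Put $\tau=\sqrt{y/m}$. By (9), $\cosh(\epsilon(H\cup T)/2)\ge1+\tau^2\ge\cosh\tau$. So either $\epsilon(T)\ge\tau$ or $\epsilon(H)\ge\tau$. Consequently, for all $v$,
$$(4y)^{r-1}\sum_{i\in T}x_i(v)+m^{r-1}\sum_{j\in H}x_j(v)\ge\tau^r.\tag{11}$$

*The valuations.* Let $b=\sqrt{my/8}$. The weights that equal $0$ on $H$ and $1$ elsewhere are feasible with this $b$, since $(m-y)^2+my\le m^2$. Put
$$w=\frac{(\tau b)^rm^{1-r}}{16\alpha y}=\frac{(y/m)^{r-1}}{16\alpha\,8^{r/2}}\le1.$$
For any set $S$ disjoint from $H$, let $v^S$ equal $1$ on $H$, $w$ on $S$, and $w/n$ elsewhere. Then $C(v^T)\le8ywb^{-r}$, so the cost guarantee gives $\sum_{j\in H}x_j(v^T)\le m^{1-r}\tau^r/2$. By (11),
$$\frac1{4y}\sum_{i\in T}x_i(v^T)\ge\frac12\Big(\frac\tau{4y}\Big)^r.\tag{12}$$

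*The payment.* Choose $T$ uniformly, and then $i\in T$ uniformly. Conditional on $T_0=T\setminus\{i\}$, the seller $i$ is uniform outside $H\cup T_0$. Hence, for some $T_0$, the average of $x_i(v^{T_0\cup\{i\}})$ over $i\notin H\cup T_0$ is at least the right side of (12). There are at least $n/2$ such sellers. By (3),
$$\sum_ip_i(v^{T_0})\ge\frac n2\cdot\frac w2\cdot\frac12\Big(\frac\tau{4y}\Big)^r.$$
Dividing by the upper bound in (10) gives
$$\beta\ge\frac{(m/y)^{1-r/2}}{128\cdot32^r\,\alpha}.$$
Since $m/y\ge L/2$, this bound and $\beta\ge12^{-r}$ prove the claim. ∎

The next lemma is used to compete with $\mathcal E_{all}$ in part (b).

**Lemma 2:** For every $\epsilon\in\mathcal E_{all}$, there are $a\in[0,1]^n$ and $b>0$ with $a/b\le5\epsilon$ and $u(a)^2+8b^2\le(m+1)^2$.

*Proof.* Lemma 1 gives $|S|\le m\cosh(\epsilon(S)/2)$ for every $S$. We first deduce that
$$|S|\le m\sqrt{1+3\epsilon(S)^2}.\tag{13}$$
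For $\epsilon(S)\le2$, use $\sinh(x/2)\le x$ on $[0,2]$. For $\epsilon(S)>2$, it suffices to show $|S|\le\frac32m\,\epsilon(S)$, which is immediate if $|S|\le3m$. Otherwise, every subset of $S$ of size $\lceil2m\rceil\le3m$ has total privacy loss at least $2$, and we average over these subsets.

Set $a_i=\min\{1,5b\epsilon_i\}$, so that $u=\sum_i(1-5b\epsilon_i)_+$. Minimize the convex function $u^2+8b^2$ over $b\ge0$. Since $\epsilon\ne0$, the minimizer is positive. The optimality condition is $8b=5u\omega$, where $\omega=\sum_iz_i\epsilon_i$ for some $z\in[0,1]^n$ with $z_i=1$ if $5b\epsilon_i<1$ and $z_i=0$ if $5b\epsilon_i>1$.

The remaining sellers all have the same $\epsilon_i$, so we may assume that at most one $z_i$ is fractional. With $S=\{i:z_i=1\}$,
$$|S|+1\ge\sum_iz_i=u+5b\omega=u(1+25\omega^2/8).$$
Since $\omega\ge\epsilon(S)$, (13) gives
$$\sqrt{u^2+8b^2}=u\sqrt{1+25\omega^2/8}\le\frac{|S|+1}{\sqrt{1+3\epsilon(S)^2}}\le m+1.\qquad\blacksquare$$

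**Proof. [Theorem 4(b)]** Let
$$\mathcal R_0=\{a/b:\ a\in[0,1]^n,\ b>0,\ u(a)^2+8b^2\le m'^2,\ 16b^2\ge\eta m^2\}.$$
This set is closed by the argument used for $\mathcal E_{bias}$, because $m'<n$.

For $\mathcal E_{bias}$, take $\mathcal R=\mathcal R_0$ and $\kappa=1$. For $\mathcal E_{all}$, take $\mathcal R=\mathcal R_0\cup8\mathcal E_{all}$ and $\kappa=8^r$. Every profile in $\mathcal R$ is attained by a $\gamma K$-accurate algorithm. The least privacy cost over $\mathcal R$ is at most $\kappa C(v)$. In the first case, this follows by increasing $8b^2$ by $\eta m^2$.

Apply Theorem 3 with $\alpha'=\alpha/\kappa$ in place of $\alpha$, and with $\theta_i=160/m$ for all $i$. Write $g$ for the common function $g_i$. The privacy cost is at most $\alpha C(v)$. It remains to bound
$$B_i=G(1,v_{-i})-\sum_{j\ne i}v_jg(h_j(v)).$$

*Reduction to two cases.* There is a pair $(a,b)$ with $a/b\le h(v)$ and $16b^2\ge\eta m^2$ such that one of the following holds:

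(i) $8b^2\ge m^2/4$ and $a/b\in\mathcal R_0$;

(ii) $8b^2<m^2/4$ and $u(a)^2+8b^2\le(m'+1)^2$.

This is clear if $h(v)\in\mathcal R_0$. Otherwise $h(v)=8\epsilon$ with $\epsilon\in\mathcal E_{all}$. Take $(a,b_1)$ from Lemma 2, and put $16b^2=8b_1^2+\eta m^2$. Then $a/b\le5\sqrt2\,\epsilon\le h(v)$, and
$$u(a)^2+8b^2\le m'^2+2m+1-8b^2.$$
Since $m^2/4\ge2m+1$, either (i) or (ii) holds.

In case (i), evaluating the objective at $a/b$ gives $B_i\le g(1/b)\le(6/m)^r/\alpha'$.

*Case (ii).* We remove seller $i$ and restore accuracy with small purchases. Let $\tilde a$ be $a$ with coordinate $i$ set to zero, and let $\tilde u=u(\tilde a)$. Put
$$b'^2=b^2+m/32,\qquad u_*=\sqrt{m'^2-8b'^2}.$$
Then $b'\le m/4$ and $u_*\ge m/\sqrt2$. Since $\tilde u\le u(a)+1$,
$$\tilde u^2\le(m'+2)^2-8b^2=u_*^2+4m'+4+m/4\le u_*^2+9m.$$
Hence $\delta=(1-u_*/\tilde u)_+$ satisfies $\delta\tilde u\le7$ and $\delta\le10/m$.

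Define $a_j'=\tilde a_j+\delta(1-\tilde a_j)$. Then $u(a')\le u_*$, so $a'/b'\in\mathcal R_0$. With $t=b/b'$, we can write
$$\frac{a_j'}{b'}=t\,\frac{\tilde a_j}b+(1-t)z_j,\qquad z_j=\frac{\delta(1-\tilde a_j)}{b'-b}.$$
Because $b'-b\ge m/(64b')$, we have
$$z_j\le640\,b'/m^2\le160/m,\qquad(1-t)\sum_jz_j=\delta\tilde u/b'\le7/b'.$$
In particular, $g(z_j)=z_j^r/\alpha'$. Now evaluate the objective at $a'/b'$. Using convexity of $g$, $\tilde a_i=0$, and $\tilde a/b\le h(v)$, we get
$$B_i\le\frac{1-t}{\alpha'}\sum_jz_j^r\le\frac{7\cdot640^{r-1}}{\alpha'm^r}\Big(\frac m{b'}\Big)^{2-r}.$$

Finally, $b'^2\ge\eta m^2/16+m/32$, so $16\le(m/b')^2\le32L$. In both cases, (6) therefore bounds $p_i(v)$ by $m^{-r}(1+L^{1-r/2}/\alpha)$ times a constant depending only on $r$. Sum over $i$ and use the lower bound in (10). ∎
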